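\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gb}{\mathbb{G}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dto}{\rightsquigarrow}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[On the support condition for the MLE]{On the support condition for the maximum likelihood estimator: asymptotic normality without efficiency}
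\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
B\"ucher and Segers proved that the maximum likelihood estimator is efficient in a class of models whose supports depend on the parameter. Besides differentiability in quadratic mean, a Lipschitz condition and root-$n$ consistency, they require that an observation fall outside the support at some parameter within distance $\eps$ of the true one with probability $o(\eps^2)$. We show that, for two or more parameters, $o$ cannot be replaced by $O$. For every $\kappa>0$ we construct a smooth bivariate location family, close to the standard normal one, in which this probability is asymptotic to $\kappa\eps^2$ and the other conditions hold. The maximum likelihood estimator is asymptotically normal, but its covariance matrix exceeds the inverse Fisher information by $(2\kappa)^{-1}$ times the identity. Variants of the example show that root-$n$ consistency cannot be weakened to consistency. For two parameters, and under Hellinger--Lipschitz and H\"older conditions, this weakening becomes possible once the probability is $o(\eps^2/\log\log(1/\eps))$, and that order is sharp.
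\end{abstract}

\maketitle

\section{Introduction}

Asymptotic normality and efficiency of the maximum likelihood estimator are usually proved together, as two consequences of one linear expansion. For random samples from a smooth, finite-dimensional model with finite Fisher information, one might expect that the first property cannot occur without the second. We show that it can, and that this happens right at the boundary of a theorem designed for extreme-value statistics.

To treat the Generalized Extreme-Value (GEV) distribution, and to avoid a gap that they identified in \citet{smith}, \citet[Proposition~2.1]{BS} proved a general result for families of densities $p_\theta$ with moving supports. Its distinctive assumption concerns the quantity
\begin{equation}\label{eq:q}
  q(\eps)=P_{\theta_0}\{x: p_\theta(x)=0\text{ for some $\theta$ with }|\theta-\theta_0|<\eps\},
\end{equation}
where $\theta_0$ is the true parameter. If $q(\eps)=o(\eps^2)$, if the model is differentiable in quadratic mean, if the log-density is Lipschitz away from the edge of the support, and if the estimator is root-$n$ consistent, then the estimator is efficient. The GEV family does not reveal whether the condition on $q$ has a role of its own: the condition holds precisely for shape parameters above $-1/2$, which is also where the family is differentiable in quadratic mean. Later work on that family \citep{DF,ZS} relies on the explicit form of its density and does not address the question.

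Failures of maximum likelihood have a long history; see \citet{lecam90} for a survey. Inconsistent estimators were exhibited by \citet{bahadur} and \citet{ferguson}, and recently by \citet{BFW} in a family of oscillating densities. \citet[Proposition~1]{BB} obtain inconsistency in the normal location model by changing the densities on null sets. \citet{BM} give suboptimal rates in nonparametric models. Closest in its conclusion to our example is that of \citet{NS}, where the estimator is consistent and inefficient, but there the number of parameters grows with the sample size. On the positive side, \citet{lecam70} showed that conditions on Hellinger distances can replace the classical smoothness assumptions when the parameter is scalar. In higher dimensions, \citet{IH} use moment bounds of an order exceeding the dimension.

Our main result, Theorem~\ref{thm:main}, concerns location families $f(x-\theta)$ in the plane. For every $\kappa>0$ we find an infinitely differentiable density $f$ such that $q(\eps)\sim\kappa\eps^2$, the other conditions of B\"ucher and Segers hold, and, at every $\theta_0$,
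\begin{equation}\label{eq:intro}
  \sqrt n(\hat\theta_n-\theta_0)\dto N_2\Bigl(0,\;I_{\theta_0}^{-1}+\frac1{2\kappa}\Id\Bigr).
\end{equation}
The density, its covariance matrix and its Fisher information $I_{\theta_0}$ can be taken arbitrarily close to those of the standard normal distribution. The sample mean is then nearly efficient, whereas the efficiency of maximum likelihood can be as small as we please. We know of no earlier example of an asymptotically normal, inefficient maximum likelihood estimator in an i.i.d.\ model of fixed dimension with continuous densities and finite Fisher information.

In \eqref{eq:intro}, a smaller violation of the support condition produces a larger variance. This trend continues when the condition is met. For $0<\beta<1$, a variant of the example has $q(\eps)\sim\kappa\eps^2\{\log\log(1/\eps)\}^{-\beta}$, and the estimator is asymptotically normal at the slower rate $\{n/(\log\log n)^\beta\}^{1/2}$. At $\beta=1$ the limit is a truncated normal law. Beyond that point the phenomenon stops: in two-parameter models satisfying the conditions of B\"ucher and Segers on the densities and a further continuity condition, $q(\eps)=o(\eps^2/\log\log(1/\eps))$ makes every consistent maximum likelihood estimator efficient.

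Two classical ideas enter the proofs. The construction uses cut-off functions on a logarithmic scale, which have small Dirichlet integral in the plane; see for instance \citet{moser}. To localize the estimator we bound the square root of the likelihood ratio cell by cell, following \citet[Section~I.5]{IH}.

Section~\ref{sec:general} recalls the general result and states the positive counterpart to our examples, which is proved in Appendix~\ref{app:general}. The examples and their limit laws are in Section~\ref{sec:family}, with proofs in Appendices~\ref{app:density} to~\ref{app:limit}. Section~\ref{sec:other} discusses other dimensions.

\section{Maximum likelihood estimator under a support condition}\label{sec:general}

Let $(P_\theta:\theta\in\Theta)$, with $\Theta\subset\R^k$, have densities $p_\theta$ with respect to a measure $\mu$, and put $\ell_\theta=\log p_\theta$. Let $X_1,X_2,\ldots$ be independent with law $P_{\theta_0}$, where $\theta_0$ is an inner point of $\Theta$. A maximum likelihood estimator $\hat\theta_n$ is a measurable global maximizer of
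\[
  Z_n(\theta)=\prod_{i=1}^n\frac{p_\theta(X_i)}{p_{\theta_0}(X_i)}.
\]
We write $\Prob_n$ for the empirical measure, $\Gb_n=\sqrt n(\Prob_n-P_{\theta_0})$, and $L_n=\log\log n$. The Euclidean norm is $|\cdot|$. Let
\[
  \bar S(\eps)=\{x:p_\theta(x)>0\text{ whenever }|\theta-\theta_0|<\eps\},
\]
so that $q(\eps)=1-P_{\theta_0}(\bar S(\eps))$. The conditions of B\"ucher and Segers are the following.
\begin{enumerate}[(a)]
\item The model is differentiable in quadratic mean at $\theta_0$, that is,
\[
  \bigl\|\sqrt{p_{\theta_0+h}}-\sqrt{p_{\theta_0}}-\tfrac12h^T\dot\ell_{\theta_0}\sqrt{p_{\theta_0}}\bigr\|_{L_2(\mu)}=o(|h|),\qquad h\to0,
\]
and $I_{\theta_0}=P_{\theta_0}\dot\ell_{\theta_0}\dot\ell_{\theta_0}^T$ is non-singular.
\item $q(\eps)=o(\eps^2)$ as $\eps\downarrow0$.
\item There is $\dot\ell\in L_2(P_{\theta_0})$ such that, for all sufficiently small $\eps>0$,
\[
  |\ell_\theta(x)-\ell_{\theta'}(x)|\le\dot\ell(x)|\theta-\theta'|
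\]
whenever $x\in\bar S(2\eps)$, $|\theta-\theta_0|<\eps$ and $|\theta'-\theta_0|<\eps$.
\item $\sqrt n(\hat\theta_n-\theta_0)=O_\Prob(1)$.
\end{enumerate}

\begin{proposition}[{\citealp[Proposition~2.1]{BS}}]\label{prop:BS}
Under (a)--(d), with $\Delta_n=\Gb_n\dot\ell_{\theta_0}$,
\begin{equation}\label{eq:eff}
  \sqrt n(\hat\theta_n-\theta_0)=I_{\theta_0}^{-1}\Delta_n+o_\Prob(1)\dto N_k(0,I_{\theta_0}^{-1}).
\end{equation}
\end{proposition}

Two improvements suggest themselves. One is to relax (b). The other is to replace (d) by consistency, as is possible under a Lipschitz condition on the whole sample space \citep[Theorem~5.39]{vdV}. Section~\ref{sec:family} rules out both, even for models that also satisfy the next condition.
\begin{enumerate}[(a)]\setcounter{enumi}{4}
\item There are $K<\infty$, $\alpha\in(0,1]$ and $M\in L_1(\mu)$ such that, for all $x$ and all $\theta,\theta'$ in a neighbourhood of $\theta_0$,
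\[
  \|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|_{L_2(\mu)}\le K|\theta-\theta'|,
  \qquad
  |p_\theta(x)-p_{\theta'}(x)|\le M(x)|\theta-\theta'|^\alpha.
\]
\end{enumerate}
The following proposition shows what can be saved when $k=2$. Its first part will also be the starting point for the analysis of the examples.

\begin{proposition}\label{prop:positive}
Let $k=2$, assume (a) and (e), and let $\hat\theta_n$ be a consistent maximum likelihood estimator.
\begin{enumerate}[(i)]
\item There is a constant $A$ such that $\Prob\{|\hat\theta_n-\theta_0|\le A\sqrt{L_n/n}\}\to1$.
\item If moreover (c) holds and
\begin{equation}\label{eq:strong}
  q(\eps)=o\Bigl(\frac{\eps^2}{\log\log(1/\eps)}\Bigr),\qquad\eps\downarrow0,
\end{equation}
then (d) and \eqref{eq:eff} hold.
\end{enumerate}
\end{proposition}

\subsection*{The role of the union}
Condition (a) already implies that $P_{\theta_0}\{p_\theta=0\}=o(|\theta-\theta_0|^2)$. Condition (b) asks for the same bound on the union of the sets $\{p_\theta=0\}$ over a ball. The difference is the one between a supremum of expectations and the expectation of a supremum, on which B\"ucher and Segers base their objection to Smith's argument. In our examples every set $\{p_\theta=0\}$ is countable, so all of $q(\eps)$ comes from the union.

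If $q(\eps)\sim\kappa\eps^2$, the number of observations outside $\bar S(r/\sqrt n)$ is asymptotically Poisson with mean $\kappa r^2$. Condition (c) says nothing about their contribution to the likelihood at distance $r/\sqrt n$ from $\theta_0$. We will let each of them produce a thin, high peak. The estimator then selects the peak nearest to the point $\theta_0+n^{-1/2}I_{\theta_0}^{-1}\Delta_n$, where it should have been. In the plane, the vector from a fixed point to the nearest point of a homogeneous Poisson process is exactly Gaussian. This is the origin of the second term in \eqref{eq:intro}.

\section{Maximum likelihood estimator for a perforated normal family}\label{sec:family}

Let $\varphi$ be the standard normal density on $\R^2$ and let $D(z,r)$ be the open disc with centre $z$ and radius $r$. We will modify $\varphi$ on many small discs far out in its tail. On each disc the density rises to a circular rim and then drops to zero at the centre.

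Fix $\kappa>0$, $\beta\in[0,1]$ and $s\in(1,2)$. Choose $b\in(1/4,1/(2s))$ and put $a=2\kappa/\{\pi\log(4b)\}$. For integers $j\ge2$, define
\begin{gather*}
  \lambda_j=\frac{a}{j(2\log j)^\beta},\qquad
  H_j=\tfrac14(2\log j)^{(1+\beta)/2},\\
  \delta_j=\lambda_j^{-1/2}e^{-j^2/4},\qquad
  R_j=e^{-bj^2},\qquad
  r_j=e^{-j/4}R_j.
\end{gather*}
The discs of \emph{generation} $j$ have radius $R_j$, and their centres form the set
\[
  \Cc_j=\{z\in\delta_j\Z^2: j\le|z|\le j+1/2\}.
\]

Fix two $C^\infty$ functions $\chi$ and $\zeta$ on $\R$ that vanish on $(-\infty,0]$. We require that $\max\chi=1$, that $\zeta\ge0$, and that $\chi(u)=-1$ and $\zeta(u)=u$ for $u\ge1$. The radial profile of generation $j$ is given by $w_j(0)=0$ and
\begin{equation}\label{eq:profile}
  w_j(r)=\exp\{H_j\chi(4u/j)-2\zeta(u-j/4)\},\qquad u=\log(R_j/r),\quad r>0.
\end{equation}
It equals $1$ for $r\ge R_j$, has maximum $e^{H_j}$, and equals $e^{-H_j}(r/r_j)^2$ for $r\le r_j/e$.

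Take $j_0\ge2$ so large that $4R_j<\delta_j<1/4$ and $\delta_{j+1}<\delta_j$ for $j\ge j_0$. The discs $D(z,\delta_j/2)$, for $z\in\Cc_j$ and $j\ge j_0$, are then pairwise disjoint and do not meet the unit disc. Let $B\ge0$ be a radial $C^\infty$ function supported in the unit disc with $\int B\varphi=1$, and set
\begin{equation}\label{eq:f}
  f=(1+\tau B)\,\varphi\prod_{j\ge j_0}W_j,\qquad W_j(x)=\prod_{z\in\Cc_j}w_j(|x-z|),
\end{equation}
where $\tau$ is chosen to make $\int f=1$. The model is
\[
  p_\theta(x)=f(x-\theta),\qquad\theta\in\Theta=\R^2.
\]
Below, $\|g\|_{C^s}$ is the sum of $\|g\|_\infty$, $\|\nabla g\|_\infty$ and the H\"older constant of order $s-1$ of $\nabla g$.

\begin{proposition}[Regularity and consistency]\label{prop:reg}
For all sufficiently large $j_0$, the function $f$ is a $C^\infty$ probability density with mean zero. The model satisfies (a), (c) and (e) at every $\theta_0$, and $I_{\theta_0}=\iota\,\Id$ for a constant $\iota>0$. Maximum likelihood estimators exist and are consistent. As $j_0\to\infty$, we have $\|f-\varphi\|_{C^s}\to0$ and $\iota\to1$, and the covariance matrix of $f$ tends to $\Id$.
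\end{proposition}

From now on, $j_0$ is fixed and large enough for Proposition~\ref{prop:reg}, which is proved in Appendix~\ref{app:density}. The next proposition is proved in Appendix~\ref{app:support}.

\begin{proposition}[Support]\label{prop:support}
At every $\theta_0$, we have $q(\eps)\sim\kappa\eps^2\{\log\log(1/\eps)\}^{-\beta}$ as $\eps\downarrow0$.
\end{proposition}

\begin{theorem}[Limit distribution]\label{thm:main}
Let $\hat\theta_n$ be any maximum likelihood estimator in the location family generated by \eqref{eq:f}, and let $\theta_0\in\R^2$. Let $\Delta\sim N_2(0,\iota\,\Id)$ and $Y\sim N_2(0,(2\kappa)^{-1}\Id)$ be independent.
\begin{enumerate}[(i)]
\item If $\beta=0$, then $\bigl(\Delta_n,\ \sqrt n(\hat\theta_n-\theta_0)-\iota^{-1}\Delta_n\bigr)\dto(\Delta,Y)$. In particular,
\[
  \sqrt n(\hat\theta_n-\theta_0)\dto N_2\Bigl(0,\Bigl(\frac1\iota+\frac1{2\kappa}\Bigr)\Id\Bigr).
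\]
\item If $0<\beta<1$, then $(n/L_n^\beta)^{1/2}(\hat\theta_n-\theta_0)\dto Y$.
\item If $\beta=1$, then $(n/L_n)^{1/2}(\hat\theta_n-\theta_0)\dto Y\,\ind\{\iota|Y|^2<1/2\}$.
\end{enumerate}
Moreover, if $\beta<1$, then $2\log Z_n(\hat\theta_n)/L_n^{(1+\beta)/2}\to1/2$ in probability.
\end{theorem}

The proof is given in Appendix~\ref{app:limit}. In case (i), conditions (a), (c), (d) and (e) hold and $q(\eps)\sim\kappa\eps^2$, yet \eqref{eq:eff} fails. So (b) cannot be relaxed to $\limsup q(\eps)/\eps^2\le\kappa$ for any $\kappa>0$. In cases (ii) and (iii), conditions (a), (b), (c) and (e) hold and the estimator is consistent, yet (d) fails. Case (iii) also shows that $o$ cannot be replaced by $O$ in \eqref{eq:strong}, whatever the constant.

\begin{remark}
In case (i) the estimator is equivariant, up to the choice among maximizers, and its limit law is the same at all parameters. The law of $Y$ is the second factor in the convolution theorem of \citet{hajek}. The asymptotic efficiency is $\varrho=2\kappa/(2\kappa+\iota)$. For $\kappa=1/200$ and large $j_0$, each coordinate of $\hat\theta_n$ has asymptotic variance about $101$, against about $1$ for the sample mean. The Wald region of nominal level $1-p$ based on $I_{\theta_0}$ has limiting coverage $1-p^{\varrho}$, and the likelihood ratio test rejects the true parameter with probability tending to one. These are asymptotic statements, and the sample sizes needed to observe them are enormous.
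\end{remark}

\section{Maximum likelihood estimators in other dimensions}\label{sec:other}

The examples extend to any larger number of parameters.

\begin{corollary}\label{cor}
Let $k\ge2$ and $\kappa>0$.
\begin{enumerate}[(i)]
\item There is a location family on $\R^k$ with a $C^\infty$ density that satisfies (a), (c), (d) and $q(\eps)\sim\kappa\eps^2$, and in which
\[
  \sqrt n(\hat\theta_n-\theta_0)\dto N_k\bigl(0,\ I_{\theta_0}^{-1}+(2\kappa)^{-1}\operatorname{diag}(1,1,0,\ldots,0)\bigr).
\]
\item There is a location family on $\R^k$ with a $C^\infty$ density that satisfies (a), (b) and (c), and whose maximum likelihood estimator is consistent but violates (d).
\end{enumerate}
\end{corollary}

\begin{proof}
Append $k-2$ independent standard normal coordinates $x'$ to the density \eqref{eq:f}, with $\beta=0$ for (i) and $\beta=1/2$ for (ii). The likelihood factorizes, and the new location parameters are estimated by their sample means. The function $q$ does not change. Condition (a) is preserved under products, and (c) holds at $\theta_0=0$ after adding $1+|x'|$ to $\dot\ell$. Now apply Proposition~\ref{prop:support} and Theorem~\ref{thm:main}.
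\end{proof}

Proposition~\ref{prop:positive} is specific to $k=2$, and we make no claim about the analogue of \eqref{eq:strong} for $k\ge3$. For $k=1$ we have no example. A rim of height $e^H$ spread over a logarithmic range of length $T$ costs Fisher information of order at most $e^HH^2/T$ in the plane, relative to the surrounding density. On the line, narrowing a peak only increases its cost, in agreement with the positive results of \citet{lecam70}. Finally, the examples leave the conclusions of \citet{BS} on the GEV family untouched. There, $q(\eps)=O(\eps^{2+c})$ for some $c>0$ whenever the shape parameter exceeds $-1/2$; see the proof of their Lemma~E.1.

\appendix

\section{Proof of Proposition~\ref{prop:positive}}\label{app:general}

In all appendices we take $\theta_0=0$ and write $P=P_0$. The symbol $\lesssim$ denotes inequality up to a constant that does not depend on $n$, $\eps$, $j$, $j_0$, $x$ or $\theta$.

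\begin{lemma}\label{lem:max}
Let $u_\theta$, for $\theta$ in a disc centred at $0$, be measurable functions with $u_0=0$ and $|u_\theta-u_{\theta'}|\le\dot u\,|\theta-\theta'|$. Then, the supremum being over all $h$ with $h/\sqrt n$ in the disc,
\[
  \E\sup_h\frac{|\sqrt n\,\Gb_nu_{h/\sqrt n}|}{(1+|h|)^{3/2}}\lesssim\|\dot u\|_{L_2(P)}.
\]
\end{lemma}

\begin{proof}
By Example~19.7 and Corollary~19.35 in \citet{vdV}, we have $\E\sup_{|\theta|\le r}|\Gb_nu_\theta|\lesssim r\|\dot u\|_{L_2(P)}$ for all $r>0$. Apply this with $r=2^m/\sqrt n$ and sum over $m\ge0$ with weights $2^{-3m/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:positive}(i)]
\emph{Regularization.} Put $\tilde p_\theta=(1-1/n)p_\theta+p_0/n$ and $\tilde Z_n(\theta)=\prod_i(\tilde p_\theta/p_0)(X_i)$. Then $\tilde Z_n\ge Z_n/4$ for $n\ge2$, and the densities $\tilde p_\theta$ still satisfy the first inequality in (e). By the second one, $\log\tilde Z_n$ is $\alpha$-H\"older near $0$ with constant $n\sum_i(M/p_0)(X_i)$. This constant has expectation at most $n^2\int M\,d\mu$.

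By truncating and centring the score and applying a linear map, we find a bounded function $\psi$ with values in $\R^2$ such that $P\psi=0$ and $P\psi\dot\ell_0^T=\Id$. Condition (a) then gives $P_\theta\psi=\theta+o(|\theta|)$. Let $\Omega_n$ be the event that the H\"older constant is at most $n^3$ and that $|\Gb_n\psi|\le\sqrt{L_n}$. We have $\Prob(\Omega_n)\to1$.

\emph{One cell.} Tile the plane by squares $Q$ of side $n^{-1/2}$ with lower left corners $\theta_Q=h_Q/\sqrt n$, where $h_Q\in\Z^2$. Consider the squares with $A'\sqrt{L_n}\le|h_Q|\le r\sqrt n$, where $A'\ge10$ and $r>0$ is small. Fix $\nu>0$ with $\nu\|\psi\|_\infty^2\le1/4$ and put $\omega=\exp(-\nu\theta_Q^T\psi)$. For small $r$ we have $|\log\omega|\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get, for small $r$, large $n$ and $\theta\in Q$,
\begin{equation}\label{eq:tilt}
  \int\omega\tilde p_\theta\,d\mu
  \le1-\nu(1-1/n)\theta_Q^TP_\theta\psi+\nu|\theta_Q|^2/4
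  \le1-\nu|\theta_Q|^2/4.
\end{equation}
Define $\Xi(\theta)\ge0$ by
\[
  \Xi(\theta)^2=\prod_{i=1}^n\frac{\omega\tilde p_\theta}{p_0}(X_i)=\tilde Z_n(\theta)\exp(-\nu h_Q^T\Gb_n\psi).
\]
By \eqref{eq:tilt}, $\E\,\Xi(\theta)^2\le e^{-\nu|h_Q|^2/4}$.

For $\theta,\theta'\in Q$, put $u=(\omega\tilde p_\theta)^{1/2}$ and $v=(\omega\tilde p_{\theta'})^{1/2}$. With norms and inner products in $L_2(\mu)$,
\begin{align*}
  \E\{\Xi(\theta)-\Xi(\theta')\}^2
  &\le(\|u\|^n-\|v\|^n)^2+2\bigl(\|u\|^n\|v\|^n-\langle u,v\rangle^n\bigr)\\
  &\le\max(\|u\|,\|v\|)^{2n-2}\bigl\{n^2(\|u\|-\|v\|)^2+n\|u-v\|^2\bigr\}.
\end{align*}
Here $\|u-v\|\lesssim|\theta-\theta'|$ by (e). Further, $\|u\|^2\ge1/e$ and
\[
  \bigl|\|u\|^2-\|v\|^2\bigr|=\Bigl|\int(\omega-1)(\tilde p_\theta-\tilde p_{\theta'})\,d\mu\Bigr|\lesssim|\theta_Q|\,|\theta-\theta'|.
\]
Together with \eqref{eq:tilt}, this yields
\begin{equation}\label{eq:incr}
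  \E\{\Xi(\theta)-\Xi(\theta')\}^2\lesssim e^{-\nu|h_Q|^2/5}\,n|\theta-\theta'|^2.
\end{equation}

Let $\Gamma_m$ be the grid of mesh $2^{-m}n^{-1/2}$ in $Q$, and link each point of $\Gamma_m$ to a nearest point of $\Gamma_{m-1}$. There are $O(4^m)$ such links, each of squared length $O(4^{-m}/n)$. By \eqref{eq:incr}, the largest increment of $\Xi$ over these links has second moment $\lesssim e^{-\nu|h_Q|^2/5}$, for every $m$. Take $m_n=\lceil3\alpha^{-1}\log_2n\rceil$. Minkowski's inequality gives
\[
  \E\max_{\Gamma_{m_n}}\Xi^2\lesssim(\log n)^2e^{-\nu|h_Q|^2/5}.
\]

\emph{All cells.} Suppose that $\Omega_n$ occurs and that $Z_n\ge1$ somewhere on $Q$. Then $\tilde Z_n\ge1/(4e)$ at some point of $\Gamma_{m_n}$, and at that point $\Xi^2\ge e^{-\nu|h_Q|^2/10}/(4e)$. By Markov's inequality, the probability that this happens for one of the squares considered is
\[
  \lesssim(\log n)^2\sum_{h\in\Z^2,\ |h|\ge A'\sqrt{L_n}}e^{-\nu|h|^2/10}\lesssim(\log n)^{2-\nu A'^2/20}.
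\]
For large $A'$ this tends to zero. As $\hat\theta_n$ is consistent and $Z_n(\hat\theta_n)\ge1$, the claim follows with $A=A'+1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:positive}(ii)]
Put $\eps_n=2A\sqrt{L_n/n}$, $S_n=\bar S(2\eps_n)$, and $m_\theta=(\ell_\theta-\ell_0)\ind_{S_n}$ for $|\theta|<\eps_n$. By \eqref{eq:strong}, $nq(2\eps_n)\to0$. Hence, with probability tending to one, all observations are in $S_n$, $|\hat\theta_n|<\eps_n$, and $\Prob_nm_{\hat\theta_n}\ge0$.

Since $\log x\le2(\sqrt x-1)$, there is $c>0$ such that, for large $n$ and $|\theta|<\eps_n$,
\[
  Pm_\theta\le\int_{S_n}(p_\theta-p_0)\,d\mu-\int_{S_n}(\sqrt{p_\theta}-\sqrt{p_0})^2\,d\mu\le q(2\eps_n)-c|\theta|^2.
\]
The last step uses (a) and $P\dot\ell_0\dot\ell_0^T\ind_{S_n}\to I_0$. By (c) and Lemma~\ref{lem:max}, the vector $\hat h=\sqrt n\,\hat\theta_n$ therefore satisfies
\[
  c|\hat h|^2\le o(1)+O_\Prob(1)(1+|\hat h|)^{3/2}
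\]
with probability tending to one. This gives (d), and Proposition~\ref{prop:BS} gives \eqref{eq:eff}.
\end{proof}

\section{Density and score function of the perforated family}\label{app:density}

We have $H_j\le\frac12\log j$. The following bounds are read off from \eqref{eq:profile}:
\begin{align}
  &w_j\le e^{H_j}\le\sqrt j,
  &&w_j(r)\lesssim e^{-H_j}(r/r_j)^2\quad(r\le2r_j),\label{eq:w1}\\
  &r|(\log w_j)'(r)|+r^2|(\log w_j)''(r)|\lesssim1,
  &&r|(\log w_j)'(r)|\lesssim H_j/j\quad(r\ge r_j).\label{eq:w2}
\end{align}
Since $j\delta_j\to0$, we also have, as $j\to\infty$,
\begin{equation}\label{eq:riemann}
  \sup_{z\in\Cc_j,\ |u|\le\delta_j}\Bigl|\frac{\varphi(z+u)}{\varphi(z)}-1\Bigr|\to0,
  \qquad
  \sum_{z\in\Cc_j}\varphi(z)\sim\lambda_j.
\end{equation}
For the second relation, consider the squares of side $\delta_j$ centred at the points of $\Cc_j$. They cover $\{j+\delta_j\le|x|\le j+1/2-\delta_j\}$ and lie in $\{|x|\ge j-\delta_j\}$. The normal probability of $\{|x|\ge r\}$ is $e^{-r^2/2}$, so both sets have probability asymptotic to $e^{-j^2/2}=\lambda_j\delta_j^2$.

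\begin{proof}[Proof of Proposition~\ref{prop:reg}]
\emph{The density.} By \eqref{eq:w1} and \eqref{eq:riemann}, $|\tau|\lesssim\sum_{j\ge j_0}\lambda_j\sqrt jR_j^2$, which tends to zero as $j_0\to\infty$. Take $j_0$ so large that $|\tau B|\le1/2$. Then $f$ is a probability density with zero set $\Cc=\bigcup_{j\ge j_0}\Cc_j$, and
\begin{equation}\label{eq:tail}
  f(x)\lesssim(1+|x|)^{1/2}\varphi(x).
\end{equation}
It is $C^\infty$ because $\Cc$ is locally finite and $w_j(|x|)$ is a quadratic polynomial near $x=0$. It is invariant under quarter turns, so its mean is zero. Its covariance matrix tends to $\Id$ as $j_0\to\infty$ by dominated convergence.

By \eqref{eq:w1} and \eqref{eq:w2}, the derivatives of order $m\le2$ of $w_j(|x|)$ are $\lesssim w_j(|x|)|x|^{-m}\lesssim\sqrt j\,r_j^{-m}$. Those of $\varphi(W_j-1)$ are therefore $\lesssim\sqrt j\,e^{-j^2/2}r_j^{-m}$. By interpolation,
\begin{equation}\label{eq:holder}
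  \|\varphi(W_j-1)\|_{C^s}\lesssim\sqrt j\,\exp\{-(1/2-sb)j^2+sj/4\},
\end{equation}
where $sb<1/2$. Since $f-\varphi=\tau B\varphi+\sum_j\varphi(W_j-1)$, it follows that $\|f-\varphi\|_{C^s}\to0$. The $j$th summand vanishes outside $\{j-1\le|x|\le j+1\}$, so \eqref{eq:holder} also shows that $M(x)=\sup_{|\theta|\le1}|\nabla f(x-\theta)|$ is integrable. This is the second part of (e), with $\alpha=1$.

\emph{Condition (c).} Let $K_j(r)$ equal $1$ for $r<2r_j$, equal $H_j/j$ for $2r_j\le r<2R_j$, and vanish for $r\ge2R_j$. For $x\notin\Cc$, put
\[
  J_j(x)=\sum_{z\in\Cc_j}\frac{K_j(|x-z|)}{|x-z|}.
\]
If $|\theta|\le\frac12\dist(x,\Cc_j)$, then $|x-\theta-z|\ge\frac12|x-z|$ for all $z\in\Cc_j$. Hence \eqref{eq:w2} gives
\begin{equation}\label{eq:envelope}
  |\nabla\log W_j(x-\theta)|\lesssim J_j(x),\qquad|\theta|\le\tfrac12\dist(x,\Cc_j).
\end{equation}
Now $\bar S(\eps)=\{x:\dist(x,\Cc)\ge\eps\}$. So the inequality in (c) holds for $\eps<1$ with
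\[
  \dot\ell(x)=C\Bigl\{1+|x|+\sum_{j\ge j_0}J_j(x)\Bigr\}
\]
and a suitable constant $C$. The functions $J_j$ have disjoint supports. By \eqref{eq:w1} and \eqref{eq:riemann},
\begin{equation}\label{eq:energy}
  PJ_j^2\lesssim\lambda_j\int_0^{2R_j}w_j(r)K_j(r)^2\,\frac{dr}r
  \lesssim\frac1j\Bigl\{e^{-H_j}+\sqrt j\,\frac{H_j^2}{j}\Bigr\}.
\end{equation}
This is summable, because $\frac14\sqrt{2\log j}\le H_j\le\frac12\log j$. Thus $P\dot\ell^2<\infty$.

\emph{Conditions (a) and (e).} The function $\sqrt f$ is locally Lipschitz, and $|\nabla\sqrt f|\le\frac12\dot\ell\sqrt f$ almost everywhere. So $\sqrt f$ belongs to the Sobolev space $W^{1,2}(\R^2)$. By Plancherel's theorem, $\theta\mapsto\sqrt{f(\cdot-\theta)}$ is then Lipschitz and differentiable in $L_2$. This gives the first part of (e), and differentiability in quadratic mean with $\dot\ell_0=-\nabla\log f$. Invariance under quarter turns forces $I_0=\iota\,\Id$, and $\iota>0$ as $f$ is not constant. Moreover,
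\[
  \dot\ell_0(x)=x-\nabla\log(1+\tau B)(x)-\sum_{j\ge j_0}\nabla\log W_j(x).
\]
As $j_0\to\infty$, the $L_2(P)$-norms of the last two terms tend to zero, by \eqref{eq:energy} and since $\tau\to0$. Hence $\iota\to1$.

\emph{Consistency.} The likelihood is continuous and vanishes at infinity, so it has a measurable maximizer. Extend $\ell_\theta$ to the one-point compactification of $\R^2$ by $\ell_\infty=-\infty$. The map $\theta\mapsto\ell_\theta(x)$ is upper semicontinuous and uniformly bounded above. By \eqref{eq:tail}, $P|\ell_0|<\infty$, and by identifiability $0$ is the only maximizer of $P\ell_\theta$. Wald's theorem \citep[Theorem~5.14]{vdV} gives $\hat\theta_n\to0$ in probability.
\end{proof}

\section{The support of the perforated family}\label{app:support}

Let $\eps>0$ be small and write $t=\log(1/\eps)$. Define
\[
  j_1=\min\{j\ge j_0:R_j\le\eps/t\},\qquad j_2=\min\{j\ge j_0:\delta_j\le10\eps\}.
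\]
As $\eps\downarrow0$, we have $j_1\sim(t/b)^{1/2}$ and $j_2\sim2t^{1/2}$. Call generation $j$ \emph{old} if $j<j_1$, \emph{active} if $j_1\le j<j_2$, and \emph{young} if $j\ge j_2$. Uniformly over the active generations, $2\log j=\log t+O(1)$. Therefore
\begin{equation}\label{eq:active}
  \sum_{j\text{ active}}\lambda_j\sim\frac{a\log(j_2/j_1)}{(\log t)^\beta}\sim\frac{\kappa}{\pi(\log t)^\beta}.
\end{equation}

Let $f^\circ$ be the function obtained from \eqref{eq:f} by keeping only the old factors $W_j$, with $\tau$ unchanged. It satisfies \eqref{eq:tail} too. Define the exceptional set
\[
  F=\{|x|>j_2-1/j_2\}\ \cup\bigcup_{j\text{ old}}\ \bigcup_{z\in\Cc_j}D(z,2\eps)\ \cup\bigcup_{j\text{ active}}\ \bigcup_{z\in\Cc_j}D(z,R_j).
\]
For small $\eps$ we have $\eps+R_{j_2}<1/j_2$. So, for $x\notin F$ and $|\theta|\le\eps$,
\begin{equation}\label{eq:factor}
  f(x)=f^\circ(x),\qquad f(x-\theta)=f^\circ(x-\theta)\prod_{j\text{ active}}W_j(x-\theta).
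\end{equation}

\begin{lemma}\label{lem:F}
For small $\eps$,
\[
  P(F)+\sup_{|\theta|\le\eps}\int_Ff^\circ(x-\theta)\,dx\lesssim\eps^2t^{-1/4}.
\]
\end{lemma}

\begin{proof}
We bound the contributions of the three parts of $F$ to both terms. By \eqref{eq:tail}, the first part contributes
\[
  \lesssim\int_{|x|>j_2-2/j_2}|x|^{1/2}\varphi(x)\,dx\lesssim\sqrt{j_2}\,e^{-j_2^2/2}=\sqrt{j_2}\,\lambda_{j_2}\delta_{j_2}^2\lesssim\eps^2t^{-1/4}.
\]

For $j<j_2$ we have $D(z,3\eps)\subset D(z,\delta_j/2)$. By \eqref{eq:riemann}, the old discs therefore contribute
\[
  \lesssim\eps^2\sum_{j<j_1}\lambda_j\sup_{r\le3\eps}w_j(r).
\]
The term $j=j_1-1$ of the sum is $\lesssim j_1^{-1/2}\lesssim t^{-1/4}$. For the other terms, note that $r_j\ge e^{j/4}R_{j+1}$ because $b>1/4$. Hence, for $j\le j_1-2$ and small $\eps$,
\[
  r_j\ge r_{j_1-2}\ge e^{(j_1-2)/4}\eps/t\ge t\eps.
\]
By \eqref{eq:w1}, the supremum is then $\lesssim t^{-2}$, and these terms add up to $O(1/t)$.

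Each active disc has area at most $\pi\eps^2/t^2$, and $f,f^\circ\lesssim\sqrt j\,\varphi(z)$ on $D(z,\delta_j/2)$. By \eqref{eq:riemann} and \eqref{eq:active}, the active discs contribute $\lesssim\eps^2t^{-2}\sqrt{j_2}\lesssim\eps^2t^{-7/4}$.
\end{proof}

Call a point $x$ \emph{close} if $x\notin F$ and $|x-z|<2\eps$ for a centre $z$ of an active generation. This centre is unique, and we call $x-z$ the \emph{offset} of $x$. The close points form the disjoint union of the annuli $\{R_j\le|x-z|<2\eps\}$, on which $f=\varphi$. Under $P$, the offset thus has the defective density
\[
  d_\eps(u)=\sum_{j\text{ active}}\ind\{|u|\ge R_j\}\sum_{z\in\Cc_j}\varphi(z+u),\qquad|u|<2\eps.
\]
By \eqref{eq:riemann} and \eqref{eq:active}, uniformly in $u$,
\begin{equation}\label{eq:offset}
  d_\eps(u)\le\frac{\kappa+o(1)}{\pi(\log t)^\beta},\qquad\text{with equality if }\eps/t\le|u|<2\eps.
\end{equation}

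\begin{proof}[Proof of Proposition~\ref{prop:support}]
We have $q(\eps)=P\{x:\dist(x,\Cc)<\eps\}$. Points within distance $\eps$ of an old or a young centre belong to $F$. Hence
\[
  q(\eps)=\int_{|u|<\eps}d_\eps(u)\,du+O(P(F))\sim\kappa\eps^2(\log t)^{-\beta},
\]
by \eqref{eq:offset} and Lemma~\ref{lem:F}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:limit}

By Propositions~\ref{prop:positive}(i) and~\ref{prop:reg}, there is a constant $A$ such that
\[
  \Prob(|\hat\theta_n|\le\eps_n)\to1,\qquad\eps_n=A\sqrt{L_n/n}.
\]
We may assume that $\iota A^2\ge1$. We use the objects of Appendix~\ref{app:support} with $\eps=\eps_n$, suppressing the index $n$ in $F$ and $f^\circ$. Then $t=t_n\sim\frac12\log n$ and $\log t_n=L_n+O(1)$. By Lemma~\ref{lem:F},
\begin{equation}\label{eq:Fsmall}
  P(F)+\sup_{|\theta|\le\eps_n}\int_Ff^\circ(x-\theta)\,dx=o(1/n).
\end{equation}
In particular, with probability tending to one, no observation falls in $F$.

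For a close observation $X_i$, let $V_i$ be its offset and $j(i)$ the generation of its centre. For $|\theta|\le\eps_n$, put
\[
  m_\theta(x)=\log\frac{f^\circ(x-\theta)}{f^\circ(x)}\quad(x\notin F),\qquad m_\theta(x)=0\quad(x\in F).
\]
If no observation is in $F$, then \eqref{eq:factor} gives
\begin{equation}\label{eq:decomp}
  \log Z_n(\theta)=n\Prob_nm_\theta+\sum_{i:\,X_i\text{ close}}\log w_{j(i)}(|V_i-\theta|),\qquad|\theta|\le\eps_n.
\end{equation}
The next two lemmas deal with the two terms on the right.

\begin{lemma}[The quadratic part]\label{lem:quad}
We have
\[
  \sup_{|h|\le\sqrt n\eps_n}\frac{\bigl|n\Prob_nm_{h/\sqrt n}-h^T\Delta_n+\iota|h|^2/2\bigr|}{1+|h|^2}=o_\Prob(1).
\]
\end{lemma}

\begin{proof}
A point $x\notin F$ satisfies $|x|\le j_2$ and is at distance at least $2\eps_n$ from all old centres. By \eqref{eq:envelope}, for $|\theta|\le\eps_n$,
\begin{equation}\label{eq:grad}
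  |\nabla_\theta m_\theta(x)|\lesssim\min\{\dot\ell(x),1/\eps_n\}.
\end{equation}
Put $\dot u_n=\sup_{|\theta|\le\eps_n}|\nabla_\theta m_\theta-\dot\ell_0|$, so that $\dot u_n\lesssim\dot\ell$. Fix $x\notin\Cc$. For large $n$, we have $x\notin F$ and $f^\circ=f$ on a fixed neighbourhood of $x$. Hence $\dot u_n(x)\to0$, and by dominated convergence $\|\dot u_n\|_{L_2(P)}\to0$. Lemma~\ref{lem:max}, applied to $u_\theta=m_\theta-\theta^T\dot\ell_0$, yields
\[
  \sqrt n\,\Gb_nm_{h/\sqrt n}=h^T\Delta_n+(1+|h|^2)\,o_\Prob(1),
\]
uniformly in $|h|\le\sqrt n\eps_n$.

It remains to expand $Pm_\theta$. The integral of $f^\circ(x-\theta)-f^\circ(x)$ over $\R^2$ vanishes, and $f=f^\circ$ outside $F$. By \eqref{eq:Fsmall}, uniformly in $|\theta|\le\eps_n$,
\[
  P(e^{m_\theta}-1)=-\int_F\{f^\circ(x-\theta)-f^\circ(x)\}\,dx=o(1/n).
\]
By \eqref{eq:grad}, $m_\theta$ is uniformly bounded and
\[
  P\bigl|e^{m_\theta}-1-m_\theta-m_\theta^2/2\bigr|\lesssim P|m_\theta|^3\lesssim|\theta|^2P\{\dot\ell^2\min(\eps_n\dot\ell,1)\}=|\theta|^2o(1).
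\]
Finally, $|m_\theta-\theta^T\dot\ell_0|\le\dot u_n|\theta|$ implies $Pm_\theta^2=\{\iota+o(1)\}|\theta|^2$. Altogether, $nPm_{h/\sqrt n}=-\iota|h|^2/2+(1+|h|^2)\,o(1)$ uniformly.
\end{proof}

Introduce the rescaled quantities
\[
  v_n=(L_n^\beta/n)^{1/2},\qquad\xi_i=V_i/v_n,\qquad\eta_n=\frac{\eps_n}{t_nv_n},
\]
and note that $\eta_n\to0$. Let $N_n$ be the point process formed by the $\xi_i$ of the close observations. Its state space is $E=\R^2$ if $\beta<1$ and $E=D(0,2A)$ if $\beta=1$.

\begin{lemma}[The Poisson part]\label{lem:poisson}
With probability tending to one, the discs $D(\xi_i,\eta_n)$ are pairwise disjoint. Moreover, $(\Delta_n,N_n)\dto(\Delta,N)$, where $N$ is a Poisson process on $E$ with constant intensity $\kappa/\pi$, independent of $\Delta$.
\end{lemma}

\begin{proof}
By \eqref{eq:offset}, the expected number of pairs of close observations with $|V_i-V_{i'}|\le2\eps_n/t_n$ is $\lesssim n^2\eps_n^4/t_n^2\lesssim L_n^2/t_n^2$. This tends to zero, which proves the first claim.

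Let $g\ge0$ be continuous with compact support in $E$. Put $g_n=g(\xi_1)$ if $X_1$ is close and $g_n=0$ otherwise. By \eqref{eq:offset}, the defective density of $\xi_1$, multiplied by $n$, is bounded and converges to $\kappa/\pi$ on $E\setminus\{0\}$. Hence $\Prob(g_n>0)=O(1/n)$ and
\[
  n\,\E(1-e^{-g_n})\to\frac\kappa\pi\int_E(1-e^{-g}).
\]
For $u\in\R^2$, put $U_n=\exp\{\mathrm iu^T\dot\ell_0(X_1)/\sqrt n\}$, so that $n\,\E(U_n-1)\to-\iota|u|^2/2$. By the Cauchy--Schwarz inequality,
\[
  \E|U_n-1|\,|e^{-g_n}-1|\le\frac{|u|}{\sqrt n}\bigl(\E|\dot\ell_0(X_1)|^2\ind\{g_n>0\}\bigr)^{1/2}\,\Prob(g_n>0)^{1/2}=o(1/n).
\]
It follows that
\[
  \E\exp\Bigl(\mathrm iu^T\Delta_n-\int g\,dN_n\Bigr)=\bigl(\E\,U_ne^{-g_n}\bigr)^n\to\exp\Bigl\{-\frac\iota2|u|^2-\frac\kappa\pi\int_E(1-e^{-g})\Bigr\}.
\]
The limit is the joint Fourier--Laplace transform of $(\Delta,N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
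We work on the event that $|\hat\theta_n|\le\eps_n$, that no observation is in $F$, and that the discs $D(\xi_i,\eta_n)$ are disjoint. Its probability tends to one. Put
\[
  \hat y_n=\hat\theta_n/v_n,\qquad y_n=\frac{\Delta_n}{\iota L_n^{\beta/2}},\qquad G_n(y)=L_n^{-\beta}\log Z_n(v_ny)-\frac\iota2|y_n|^2.
\]
Then $\hat y_n$ maximizes $G_n$, and $y_n=O_\Prob(1)$. By \eqref{eq:decomp} and Lemma~\ref{lem:quad}, uniformly in $|y|\le\eps_n/v_n$,
\begin{equation}\label{eq:G}
  G_n(y)=-\frac\iota2|y-y_n|^2+(1+|y-y_n|^2)\,o_\Prob(1)+T_n(y),
\end{equation}
where $T_n(y)=L_n^{-\beta}\sum_i\log w_{j(i)}(v_n|\xi_i-y|)$. The function $T_n$ vanishes outside the discs $D(\xi_i,\eta_n)$, and its maximum on the $i$th disc is $H_{j(i)}/L_n^\beta$. Active generations satisfy $2\log j=L_n+O(1)$. So, uniformly in $i$,
\begin{equation}\label{eq:height}
  \max_{D(\xi_i,\eta_n)}T_n=h_n+o(1),\qquad h_n=\tfrac14L_n^{(1-\beta)/2}.
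\end{equation}
Let $\xi_n^*$ be the point of $N_n$ nearest to $y_n$. Let $d_n\le d_n'$ be the distances from $y_n$ to the nearest and second nearest points of $N_n$, infinite if there are no such points.

\emph{Case $\beta<1$.} We have $y_n\dto y_\infty$, where $y_\infty=\Delta/\iota$ if $\beta=0$ and $y_\infty=0$ otherwise. By Lemma~\ref{lem:poisson} and the continuous mapping theorem,
\[
  (\Delta_n,\ \xi_n^*-y_n,\ d_n')\dto(\Delta,Y,d').
\]
Here $Y$ is the point of $N-y_\infty$ nearest to the origin, and $d'>|Y|$ almost surely. Given $\Delta$, the process $N-y_\infty$ is Poisson with intensity $\kappa/\pi$. So $Y$ is independent of $\Delta$, its law is invariant under rotations, and $\Prob(|Y|>r)=e^{-\kappa r^2}$. This means that $Y\sim N_2(0,(2\kappa)^{-1}\Id)$.

Since $\eps_n/v_n\to\infty$, the disc around $\xi_n^*$ lies in the range of \eqref{eq:G} with probability tending to one. By \eqref{eq:G} and \eqref{eq:height},
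\begin{equation}\label{eq:lower}
  G_n(\hat y_n)\ge h_n-\frac\iota2d_n^2-o_\Prob(1).
\end{equation}
The right-hand side tends to infinity, whereas $G_n\le o_\Prob(1)$ outside the discs. Thus $\hat y_n$ lies in one of the discs with probability tending to one. Comparing \eqref{eq:lower} with the upper bound supplied by \eqref{eq:G} and \eqref{eq:height}, we obtain
\[
  |\hat y_n-y_n|\le d_n+o_\Prob(1).
\]
As $d_n'-d_n$ has a strictly positive limit in distribution and $\eta_n\to0$, the disc containing $\hat y_n$ is the one around $\xi_n^*$ with probability tending to one. Therefore $\hat y_n=\xi_n^*+o_\Prob(1)$, which proves (i) and (ii). It also gives $G_n(\hat y_n)=h_n+O_\Prob(1)$, that is,
\[
  \log Z_n(\hat\theta_n)=\tfrac14L_n^{(1+\beta)/2}+O_\Prob(L_n^\beta).
\]
This is the last assertion of the theorem.

\emph{Case $\beta=1$.} Now $h_n=1/4$, $y_n=o_\Prob(1)$ and $\eps_n/v_n=A$. Regard $N$ as the restriction to $E$ of a Poisson process on the plane, and let $Y$ be the point of that process nearest to the origin. Outside the discs, $G_n(y)=-\iota|y|^2/2+o_\Prob(1)$ uniformly in $|y|\le A$. Also, $G_n(0)=-\iota|y_n|^2/2=o_\Prob(1)$. Fix $c\in(0,1/2)$. The following statements hold up to events whose probability tends to zero.

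If $\iota d_n^2\le1/2-c$, then the disc around $\xi_n^*$ lies in $\{|y|\le A\}$. So \eqref{eq:lower} holds, and its right-hand side is at least $c/2-o_\Prob(1)$. Hence $\hat y_n$ lies in a disc, and $\hat y_n=\xi_n^*+o_\Prob(1)$ as before.

If $\iota d_n^2\ge1/2+c$, then $G_n(y)\le-c/2+o_\Prob(1)$ for all $y$ in the discs with $|y|\le A$. Hence $\hat y_n$ lies outside the discs, and $G_n(\hat y_n)\ge G_n(0)$ forces $\hat y_n=o_\Prob(1)$.

By Lemma~\ref{lem:poisson}, the probability of the remaining case tends to $\Prob\{|\iota|Y|^2-1/2|<c\}$, which vanishes as $c\downarrow0$. Therefore
\[
  \hat y_n=\xi_n^*\,\ind\{\iota d_n^2<1/2\}+o_\Prob(1)\dto Y\,\ind\{\iota|Y|^2<1/2\},
\]
which is (iii).
\end{proof}

\end{document}
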